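# LOWER BOUNDS FOR NONLINEAR WEAK EMBEDDINGS VIA SPIKE FLATTENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Andoni used max-stability to embed $\ell_k^n$, for fixed $k>2$, into $\ell_\infty$ of dimension $O(n^{1-2/k}\log n)$, preserving each distance up to a constant factor with probability $2/3$. This dimension was known to be optimal among linear maps. We prove that it is optimal among all maps.

More precisely, fix $2<k<\infty$ and a success probability in $(1/2,1)$, and let $M=n^{1-2/k}/D^2\ge2$. Distortion $D$ requires dimension $\Omega(M\log M)$. For $k=\infty$ and $D\le(\log n)^{1-\eta}$, with $\eta>0$ fixed, it requires dimension $\Omega(n/D)$. Linear maps attain both bounds once $D$ exceeds a constant. The bounds previously available for general maps, from communication complexity, were $\Omega(M)$ and $\Omega(n/D^2)$.

The proof does not linearize the map. It replaces a large change in one coordinate by a flat perturbation that has the same certificate of being far, and then hides that perturbation in noise.

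***Index Terms*—** weak embeddings, dimension reduction, frequency moments, lower bounds

## 1. INTRODUCTION

The frequency moment problem [2] asks for a short summary of $x\in\mathbb R^n$ from which $\|x\|_k$ can be estimated. For $k>2$, the work of [3, 4] led to linear summaries with $O(n^{1-2/k}\log n)$ entries. Andoni [1] found a particularly simple one. Divide each $x_i$ by the $k$-th root of an exponential random variable, hash the results into buckets with random signs, and read off the largest bucket in absolute value. He called this a weak embedding into $\ell_\infty$. Randomized maps into $\ell_\infty$ are also used for nearest neighbor search [5], where there is no need for them to be linear. We therefore study the following notion.

**Definition 1.1.** *A* weak embedding *of $\ell_k^n$ into $\ell_\infty^m$, with distortion $D\ge1$ and success probability $p$, is a random map $f:\mathbb R^n\to\mathbb R^m$, not necessarily linear or continuous, such that for all $x,y\in\mathbb R^n$,*
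$$\Pr\big[\,\|x-y\|_k\le\|f(x)-f(y)\|_\infty\le D\|x-y\|_k\,\big]\ge p .$$

For linear maps and constant $D$, Andoni, Nguyễn, Polyanskiy and Wu [6] proved that $m=\Omega(n^{1-2/k}\log n)$. Their bound allows an arbitrary estimator, and it has been extended to small failure probabilities [7] and to integer matrices [8]. All of these arguments use linearity.

For general maps, the best bound we know comes from communication complexity. A weak embedding can be rounded to an $O(m)$-bit sketch that separates near pairs from far pairs. The theorem of Bar-Yossef, Jayram, Kumar and Sivakumar [9], which improved on [10], then gives $m=\Omega(n^{1-2/k}/D^2)$.

The usual reductions to the linear case do not close the gap. A weak embedding need not be differentiable anywhere. It cannot in general be maintained under updates, as the reduction of [11] requires. The linearization of [12] has a different target space and loses a factor equal to the sketch size.

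**Main result.** We show that nonlinearity does not reduce the dimension in Andoni's theorem, and we find the dependence on the distortion.

**Theorem 1.2.** *Fix $2<k<\infty$ and $1/2<p<1$, and suppose that $M=n^{1-2/k}/D^2\ge2$. Every weak embedding of $\ell_k^n$ into $\ell_\infty^m$ with distortion $D$ and success probability $p$ has*
$$m=\Omega(M\log M).$$
*If $D\ge D_0(k,p)$, there is a linear one with $m=O(M\log M)$. The implied constants depend only on $k$ and $p$.*

The hashing step of [1] is itself a dimension reduction in $\ell_\infty$. For that problem and small $D$, we improve the communication bound by a factor of $D$.

**Theorem 1.3.** *Fix $1/2<p<1$ and $0<\eta<1$, and suppose that $M=n/D^2\ge2$. Every weak embedding of $\ell_\infty^n$ into $\ell_\infty^m$ with distortion $D$ and success probability $p$ has*
$$m=\Omega(n/D)\ \text{ if } D\le(\log n)^{1-\eta},\qquad m=\Omega(M\log M)\ \text{ if } D\ge(\log n)^{1+\eta}.$$
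*If $D\ge D_0(p)$, there is a linear one with $m=O(\min\{n/D,\ M\log M\})$. The implied constants depend only on $p$ and $\eta$.*

As in [6, 9, 10], the hard pairs differ either by noise, or by noise plus a *spike* $Ke_i$ with $K\approx Dn^{1/k}$. A single output coordinate certifies that the spike has moved the image, so about $n/m$ directions $i$ must share each certificate. We add the spike in tiny steps. Before each step we redraw its direction, conditioned on the certificate and the current position. The endpoint keeps the correct joint law with the certificate, but the displacement now has height about $Km/n$ and squared length about $K^2m/n$. Noise hides such a displacement unless its height is $\Omega(1)$ or its squared length is $\Omega(\log M)$. These two alternatives give the two bounds.

The redrawing is a discrete form of Gyöngy's mimicking construction [13]. Averaging a map on a torus and then following coordinate lines is familiar from metric cotype [14]. The change of measure is related to the $\chi^2$ calculation in [6], and smooth bounded noise has been used to hide shifts in differential privacy [15].

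## 2. HARD PAIRS AND ANALYSIS

This section treats a fixed map with a bounded alphabet. Section 3 reduces weak embeddings to this case. Logarithms are natural unless a base is shown, and $\|\cdot\|$ denotes the $\ell_\infty$ norm.

### 2.1. Hard pairs

We work on the torus $\mathbb T=\mathbb R^n/L\mathbb Z^n$. No estimate in this section depends on $L$. For an integer $l\ge2$, let
$$\rho(s)=c_l(1-s^2)_+^{\,l}$$
be a probability density on $[-1,1]$. A *noise vector* has $n$ independent coordinates with density $\rho$. We need three facts about it, which are proved in Section 4.

**Lemma 2.1.** *Let $\xi,\xi^1,\dots,\xi^R$ be independent noise vectors.*

*(a) For $0\le\tau\le1$, we have $\Pr[|\xi_1|>1-\tau]\le\tau(2\tau)^l$.*

*(b) There is $C_l\ge2$, depending only on $l$, such that for $0\le v\le1/8$,*
$$\int_{|s|\le1-2v}\frac{\rho(s)^2}{\rho(s+v)}\,ds\le\min\{e^{9lv},\,e^{C_lv^2}\}.$$

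*(c) If $h:\mathbb T^R\to[0,1]$ is measurable, then $\bar h(u)=\mathbb E\,h(u+\xi^1,\dots,u+\xi^R)$ is $C^1$. For $2\le q\le l$,*
$$\|\nabla\bar h(u)\|_2\le4l^2\sqrt{qR}\;\bar h(u)^{1-1/q}.$$

Let $U\in\mathbb T$ and $I\in[n]$ be uniform, and let $\xi,\xi'$ be noise vectors, all independent. Fix $K\ge1$ and put $V=U+Ke_I$. For a measurable map $g:\mathbb T\to\{0,\dots,58\}^m$, define
$$P_0=\Pr\big[\|g(U+\xi)-g(U+\xi')\|\le1\big],\qquad P_1=\Pr\big[\|g(U+\xi)-g(V+\xi')\|\le57\big].$$
A good embedding makes $P_0$ large and $P_1$ small. The next statement limits the difference.

**Proposition 2.2.** *For every $0<\epsilon<1/2$ there are $l_0$ and $C$, depending only on $\epsilon$, with the following property. Let $l\ge l_0$ and $0<\delta\le1/8$, and put $\Lambda=\min\{e^{9lK},e^{C_lK\delta}\}$. Then every $g$ as above satisfies*
$$P_0-P_1\le2\epsilon+\frac{CKm}{\delta n}+\frac{Cl^2Km^{1/10}}{\sqrt n}+\Big(2K(4\delta)^l+6l^2K\sqrt{\Lambda/n}\Big)^{1/2}.\tag{1}$$

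### 2.2. Analysis

There are three steps. We flatten the spike, show that noise hides the flattened spike, and construct the certificate.

**Flattening.** The certificate will have two parts. The part $W$ takes few values but may depend on the spike arbitrarily. The part $Z$ may take many more values, but it depends only on $U$, and smoothly. The height of the flattened spike depends only on $W$.

**Claim 2.3.** *Let $Z$ and $W$ be finitely valued random variables, jointly distributed with $(U,I)$. Suppose that $W$ takes at most $N$ values. Suppose also that $\Pr[Z=z\mid U,I]=p_z(U)$, where the $p_z$ are $C^1$ and $\sum_z\|\nabla p_z(u)\|_2\le H$ for all $u$.*

*After enlarging the probability space, there are an event $\mathcal A$ and, on $\mathcal A$, a piecewise constant function $I(\cdot):[0,K]\to[n]$ with the following properties. Write*
$$Y(\theta)=U+\int_0^\theta e_{I(s)}\,ds\in\mathbb T,\qquad\Delta=\int_0^Ke_{I(s)}\,ds\in\mathbb R^n.$$

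*(i) $\Pr[\mathcal A^c]\le KH/\sqrt n$.*

*(ii) For each $\theta\in[0,K]$, the tuples $(Z,W,I(\theta),Y(\theta))$ and $(Z,W,I,U+\theta e_I)$ have the same law when restricted to $\mathcal A$.*

*(iii) $\mathbb E[1_{\mathcal A}\|\Delta\|]\le2KN/n$.*

*Proof.* Put
$$\underline p_{z,i}(u)=\min_{0\le\theta\le K}p_z(u+\theta e_i).$$
Let $\mathcal A$ be the event that a fresh coin with bias $\underline p_{Z,I}(U)/p_Z(U)$ lands heads. By translation invariance,
$$\Pr[\mathcal A^c]=\mathbb E\sum_z\big(p_z(U)-\underline p_{z,I}(U)\big)\le\int_0^K\mathbb E\sum_z|\partial_Ip_z(U+\theta e_I)|\,d\theta=\frac Kn\,\mathbb E\sum_z\|\nabla p_z(U)\|_1 .$$
This is at most $KH/\sqrt n$, which proves (i).

Let $T=n^2$ and $\theta_t=tK/T$. Let $q_t(z,w,i,y)$ be the density of $(Z,W,I,U+\theta_te_I)$ restricted to $\mathcal A$, with respect to counting measure in $z,w,i$ and the uniform probability measure in $y$. The choice of $\mathcal A$ gives
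$$q_t(z,w,i,y)\le\tfrac1n\,\underline p_{z,i}(y-\theta_te_i)\le\tfrac1n\,p_z(y).\tag{2}$$

On $\mathcal A$, build the path as follows. Having reached $Y(\theta_t)$, use fresh randomness to draw $I_t$ from the probability vector
$$\gamma_t(i)=\frac{q_t(Z,W,i,Y(\theta_t))}{\sum_{i'}q_t(Z,W,i',Y(\theta_t))}.$$
Set $I(\theta)=I_t$ on $[\theta_t,\theta_{t+1})$, and set $I(K)=I_{T-1}$.

We prove (ii) by induction, with all laws restricted to $\mathcal A$. Suppose that $(Z,W,Y(\theta_t))$ has the law of $(Z,W,U+\theta_te_I)$, as it does for $t=0$. Then $(Z,W,I_t,Y(\theta_t))$ has density $q_t$. Moving the last component by $(\theta-\theta_t)e_{I_t}$ gives (ii) throughout the $t$-th interval. It also gives the induction hypothesis for $t+1$.

By (ii) and (2),
$$\mathbb E[1_{\mathcal A}\|\gamma_t\|]=\sum_{z,w}\int\max_iq_t(z,w,i,y)\,dy\le\frac Nn\int\sum_zp_z(y)\,dy=\frac Nn .$$
Now write
$$\Delta=\frac KT\sum_t\gamma_t+\frac KT\sum_t(e_{I_t}-\gamma_t).$$
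The terms of the second sum are martingale differences, each with expected squared Euclidean norm at most $1$. Hence $\mathbb E[1_{\mathcal A}\|\Delta\|]\le KN/n+K/\sqrt T\le2KN/n$. □

**Hiding.** Take the path from Claim 2.3, and let $\mathcal G=\mathcal A\cap\{\|\Delta\|\le\delta\}$. Let $O=Y(K)+\zeta$, where $\zeta$ is a fresh noise vector. We show that no bounded test, applied to $O$ and a second noisy point, can tell at which end of the path the second point is centered.

**Claim 2.4.** *Let $F:\mathbb T^2\to[0,1]$ be measurable, and put $\bar F(o,y)=\mathbb E_\xi F(o,y+\xi)$. Then*
$$\mathbb E\big[1_{\mathcal G}\,|\bar F(O,Y(K))-\bar F(O,U)|\big]\le2K(4\delta)^l+6l^2K\sqrt{\Lambda/n}.$$

*Proof.* Let $\mathcal E$ be the event that $|\zeta_i|\le1-2\Delta_i$ for all $i$. The entries of $\Delta$ are nonnegative and sum to $K$. Given any path in $\mathcal G$, Lemma 2.1(a) therefore bounds the probability that $\mathcal E$ fails by
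$$\sum_i2\Delta_i(4\Delta_i)^l\le2K(4\delta)^l.$$
This accounts for the first term.

Let $\partial_i$ act on the second argument of $\bar F$. Then
$$|\bar F(O,Y(K))-\bar F(O,U)|\le\int_0^K|\partial_{I(\theta)}\bar F(O,Y(\theta))|\,d\theta.\tag{3}$$

Fix $\theta$ and a path in $\mathcal G$. Put $v=\int_\theta^Ke_{I(s)}\,ds$, so that $O=Y(\theta)+v+\zeta$ and $0\le v_i\le\Delta_i$. Let $\phi$ be the density of a noise vector. Since $\sum_iv_i\le K$ and $\sum_iv_i^2\le K\delta$, Lemma 2.1(b) gives
$$\int_{\mathcal E}\frac{\phi(s)^2}{\phi(s+v)}\,ds\le\Lambda .$$
By Cauchy–Schwarz, every $h\ge0$ then satisfies
$$\mathbb E_\zeta[1_{\mathcal E}\,h(\zeta+v)]\le\Big(\Lambda\int h(s+v)^2\phi(s+v)\,ds\Big)^{1/2}=\big(\Lambda\,\mathbb E_\zeta h(\zeta)^2\big)^{1/2}.$$
Apply this with $h(s)=|\partial_{I(\theta)}\bar F(Y(\theta)+s,Y(\theta))|$. The right side now depends on the path only through $(I(\theta),Y(\theta))$. By Claim 2.3(ii), the law of this pair restricted to $\mathcal A$ is dominated by the law of $(I,U+\theta e_I)$, which is the law of $(I,U)$. Averaging over the path gives
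$$\mathbb E\big[1_{\mathcal G\cap\mathcal E}|\partial_{I(\theta)}\bar F(O,Y(\theta))|\big]\le\Big(\Lambda\,\mathbb E\,|\partial_I\bar F(U+\zeta,U)|^2\Big)^{1/2}\le6l^2\sqrt{\Lambda/n}.$$
The last step averages over $I$ and uses $\|\nabla_y\bar F\|_2\le6l^2$, which is Lemma 2.1(c) with $R=1$ and $q=2$. Integrating over $\theta$ in (3) finishes the proof. □

**The certificate.** Let $\mathcal Q=\{0,\dots,58\}^m$, and let $B(c,r)$ be the closed $\ell_\infty$ ball in $\mathcal Q$. Let $\nu_u$ be the law of $g(u+\xi)$. When $P_0$ is not close to $1$, the measure $\nu_u$ may have several clusters, and one coordinate may not separate a point from all of them. We use $Z$ to tell the clusters apart and $W$ to deal with the one that remains.

Put $R=\lceil2\epsilon^{-1}\log(1/\epsilon)\rceil$. Given $(U,I)$, draw independent samples $a\sim\nu_V$ and $b^1,\dots,b^R\sim\nu_U$. Break all ties below by taking the first index.

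- For each pair $r<r'$, choose a coordinate at which $\|b^r-b^{r'}\|$ is attained. Let $Z$ be the list of these coordinates.
- Let $b^*$ be the sample that minimizes $\max_{j\in Z}|a_j-b^r_j|$. Let $j^*$ be a coordinate at which $\|a-b^*\|$ is attained.
- Let $W$ consist of $j^*$ and the values of $a$ at $j^*$ and at the entries of $Z$.

Thus $Z$ takes at most $m^{R^2}$ values, and $W$ takes at most $N=59^{R^2}m$ values. The pair $(Z,W)$ determines the set $\Pi$ of all $c\in\mathcal Q$ that agree with $a$ on $Z\cup\{j^*\}$. Define
$$\Phi_r(u,\Pi)=\max_{c\in\Pi}\nu_u(B(c,r)).$$

**Claim 2.5.** *We have $P_0\le\mathbb E\,\Phi_1(V,\Pi)$ and $\mathbb E\,\Phi_3(U,\Pi)\le P_1+2\epsilon$.*

*Proof.* Since $V$ is uniform, $P_0=\mathbb E\,\nu_V(B(a,1))$. The first inequality follows because $a\in\Pi$.

For the second, fix $U$, and call $c$ *heavy* if $\nu_U(B(c,3))>\epsilon$. Take a maximal family of disjoint balls of radius $3$ with heavy centers. It has at most $1/\epsilon$ members. With probability at least $1-\epsilon^{-1}(1-\epsilon)^R\ge1-\epsilon$, every member contains a sample. Assume that this happens. By maximality, every heavy point is then within distance $9$ of a sample.

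Let $c\in\Pi$ be heavy, with $\|c-b^r\|\le9$. On the coordinates in $Z$, the sample $b^r$ is within $9$ of $a$, and hence so is $b^*$. The distance between any two samples is attained on $Z$, so $\|b^r-b^*\|\le18$ and $\|c-b^*\|\le27$. Also,
$$\|a-b^*\|=|a_{j^*}-b^*_{j^*}|=|c_{j^*}-b^*_{j^*}|\le27 .$$
Therefore $\|a-c\|\le54$, and $B(c,3)\subseteq B(a,57)$.

This shows that $\Phi_3(U,\Pi)\le\epsilon+\nu_U(B(a,57))$ with probability at least $1-\epsilon$. Finally, $\mathbb E\,\nu_U(B(a,57))=P_1$. □

**Proof of Proposition 2.2.** Take $l_0=q=10R^2$. The function $p_z(u)=\Pr[Z=z\mid U=u]$ has the form treated in Lemma 2.1(c), and $Z$ is independent of $I$ given $U$. By Hölder's inequality,
$$\sum_zp_z(u)^{1-1/q}\le(m^{R^2})^{1/q}=m^{1/10}.$$
So Claim 2.3 applies with $H=4l^2\sqrt{qR}\,m^{1/10}$. Parts (i) and (iii), with Markov's inequality, give
$$\Pr[\mathcal G^c]\le\frac{KH}{\sqrt n}+\frac{2KN}{\delta n}.\tag{4}$$
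By part (ii) at $\theta=K$,
$$\mathbb E[1_{\mathcal A}\Phi_1(V,\Pi)]=\mathbb E[1_{\mathcal A}\Phi_1(Y(K),\Pi)].$$
Put $\Gamma=\big(\Phi_1(Y(K),\Pi)-\Phi_3(U,\Pi)\big)_+$. Claim 2.5 now yields
$$P_0-P_1\le2\epsilon+\Pr[\mathcal G^c]+\mathbb E[1_{\mathcal G}\Gamma].\tag{5}$$

To bound the last term, let $F(o,y)$ be the indicator of $\|g(o)-g(y)\|\le2$. Then $\bar F(o,y)=\nu_y(B(g(o),2))$. Condition on everything except $\zeta$, and let $c\in\Pi$ attain $\Phi_1(Y(K),\Pi)$. The point $g(O)$ has law $\nu_{Y(K)}$, so it lies in $B(c,1)$ with probability at least $\Gamma$. When it does,
$$B(c,1)\subseteq B(g(O),2)\subseteq B(c,3),$$
and hence $|\bar F(O,Y(K))-\bar F(O,U)|\ge\Gamma$.

It follows that $\mathbb E[1_{\mathcal G}\Gamma^2]$ is at most the bound in Claim 2.4. Substituting its square root and (4) into (5) gives (1). □

## 3. CONSEQUENCES FOR WEAK EMBEDDINGS

**Reducing to a bounded alphabet.** Let $f$ be a weak embedding of $\ell_k^n$ into $\ell_\infty^m$, where $2<k\le\infty$ and $n^{1/\infty}=1$. Set
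$$\epsilon=\frac{2p-1}{7},\qquad r=2Dn^{1/k},\qquad K=60r .$$
Identify $\mathbb T$ with $[0,L)^n$, and write $[x]$ for the coordinatewise integer part of $x$. Choose an integer $L$ so large that $U\in[1,L-K-1)^n$ with probability at least $1-\epsilon$. On this event, none of the points defining $P_0$ and $P_1$ wraps around the torus.

Define $\tilde f_j(x)=\lfloor f_j([x])/r\rfloor$. This involves only finitely many values of $f$. Condition on the hard pair, assume there is no wraparound, and apply Definition 1.1.

- The points $[U+\xi]$ and $[U+\xi']$ differ by at most $2$ in every coordinate, so their $\ell_k$ distance is at most $2n^{1/k}$. With probability at least $p$, we get $\|\tilde f(U+\xi)-\tilde f(U+\xi')\|\le1$.
- The points $[U+\xi]$ and $[V+\xi']$ differ by at least $K-3\ge58r$ in coordinate $I$. With probability at least $p$, we get $\|\tilde f(U+\xi)-\tilde f(V+\xi')\|\ge58$.

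Next let $S\subseteq\mathbb Z$ contain each integer independently with probability $1/2$, and put $\varphi_S(t)=\min\{58,\operatorname{dist}(t,S)\}$. This function is $1$-Lipschitz. If $|t-t'|\ge58$, then $\varphi_S(t)=0$ and $\varphi_S(t')=58$ with probability $2^{-116}$.

Take $\kappa=\lceil2^{116}\log(1/\epsilon)\rceil$ independent such sets, and let $g$ have the $\kappa m$ coordinates $\varphi_S(\tilde f_j)$. Averaged over $f$ and the sets, $P_0\ge p-\epsilon$ and $P_1\le1-p+2\epsilon$. So for each $l$, some fixed $g$ has
$$P_0-P_1\ge2p-1-3\epsilon=4\epsilon .$$
Consequently, the last three terms of (1), with $\kappa m$ in place of $m$, sum to at least $2\epsilon$.

**The lower bounds.** Put $M'=n/K^2=M/120^2$. We may assume that $M'$, and hence $n$, exceeds any given constant, since otherwise the claimed bounds follow from $m\ge1$.

Suppose first that $K\ge(\log n)^{1+\eta}$. This covers the second case of Theorem 1.3. With $\eta=1/2$ it also covers Theorem 1.2, because there $K\ge n^{1/k}$. Fix a constant integer $l\ge\max\{l_0,\,2(1+\eta)/\eta\}$, and take
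$$\delta=\frac{\log M'}{2C_lK}.$$
Then $\Lambda\le\sqrt{M'}$ and $4\delta\le(\log n)/K\le K^{-\eta/(1+\eta)}$. In particular, $\delta\le1/8$ for large $n$, and $K(4\delta)^l\le1/K$.

We may assume that $m\le M'\log M'$. The last two terms of (1) then tend to $0$ as $M'\to\infty$. The remaining term must satisfy
$$\epsilon\le\frac{CK\kappa m}{\delta n}=\frac{2CC_l\kappa\,m}{M'\log M'},$$
which gives $m=\Omega(M\log M)$.

Suppose next that $k=\infty$ and $D\le(\log n)^{1-\eta}$, so that $K=120D$. Take $\delta=1/8$ and $l=\lceil2\log_2\log n\rceil$. Then
$$K(4\delta)^l\le120/\log n,\qquad\Lambda\le e^{9lK}=n^{o(1)}.$$
We may assume that $m\le n$, so the last two terms of (1) again tend to $0$. Since $C$ does not depend on $l$, the inequality $8CK\kappa m/n\ge\epsilon$ gives $m=\Omega(n/D)$.

**Matching linear maps.** We use the map of [1], with its random signs replaced by independent multipliers $\sigma_i$ uniform on $[-1,1]$. The analysis follows the same lines as in [1], keeping track of $D$. In this part, put $\epsilon=(1-p)/7$.

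Let $k<\infty$, and by linearity assume $\|x\|_k=1$. Take independent standard exponentials $u_i$ and a uniformly random $h:[n]\to[m]$. Set
$$y_i=x_i/u_i^{1/k},\qquad z_j=\sum_{i:h(i)=j}\sigma_iy_i .$$

By max-stability, $\|y\|^{-k}$ is a standard exponential. Hence $\|y\|\ge(\log(1/\epsilon))^{-1/k}$ except with probability $\epsilon$. Now condition on everything except the multiplier of the largest entry of $y$. Its bucket is uniform on an interval of length $2\|y\|$, so $\|z\|\ge\epsilon\|y\|$ except with probability $\epsilon$.

For the other direction, put $\lambda_i=|x_i|^k$. Except with probability $\epsilon$, we have $u_i\ge\epsilon\lambda_i$ for all $i$. Also,
$$\sum_i\mathbb E\big[\lambda_i^2u_i^{-2}1_{u_i\ge\epsilon\lambda_i}\big]\le1/\epsilon,\qquad\mathbb E\|y\|_2^2\le\mathbb E[u_1^{-2/k}]\,n^{1-2/k}.$$
So, except with total probability $3\epsilon$, we have $\|y\|_{2k}=O(1)$ and $\|y\|_2^2=O(n^{1-2/k})$.

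The $\lfloor\sqrt{\epsilon m}\rfloor$ largest entries of $y$ land in distinct buckets except with probability $\epsilon$. The other entries are $O(m^{-1/(4k)})$. By Bernstein's inequality and a union bound, except with probability $\epsilon$ they contribute
$$O\Big(\sqrt{n^{1-2/k}\log(2m)/m}+m^{-1/(4k)}\log(2m)\Big)$$
to every bucket.

After rescaling, the map therefore has success probability $p$ and distortion $O\big(1+\sqrt{n^{1-2/k}\log(2m)/m}\big)$. This is at most $D$ when $D\ge D_0$ and $m$ is a large enough constant times $M\log M$.

For $k=\infty$, take $y=x$ and use a fixed partition into $m\le n$ buckets of size at most $b=\lceil n/m\rceil$. The same lower estimate and Hoeffding's inequality give, except with probability $2\epsilon$,
$$\epsilon\|x\|\le\|z\|\le\min\big\{b,\sqrt{2b\log(2m/\epsilon)}\big\}\,\|x\| .$$
For $D\ge D_0$, the first term in the minimum allows $m=O(n/D)$, and the second allows $m=O(M\log M)$. This completes the proofs of Theorems 1.2 and 1.3, apart from Lemma 2.1.

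## 4. THE NOISE LEMMA

*Proof of Lemma 2.1.* Since $1-s^2\ge1-|s|$ on $[-1,1]$, we have $c_l\le(l+1)/2$.

(a) Using $1-s^2\le2(1-|s|)$, the probability is at most $2c_l\int_0^\tau(2t)^l\,dt\le\tau(2\tau)^l$.

(b) The case $v=0$ is immediate. For $v>0$ and $|s|\le1-2v$, put $\alpha=1-s^2$ and $\beta=1-(s+v)^2$. Then $|\alpha-\beta|\le2v$ and $\beta\ge v$, so $\alpha\le3\beta$. Hence
$$\alpha^2/\beta=\alpha+\alpha(\alpha-\beta)/\beta\le\alpha+6v .$$
The integral is therefore at most
$$c_l\int(1+6v-s^2)_+^{\,l}\,ds=(1+6v)^{l+1/2}\le e^{9lv}.$$

For the other bound, write the integrand as
$$c_l\frac{(\alpha^l-\beta^l)^2}{\beta^l}+2\rho(s)-\rho(s+v).$$
We have $|\alpha^l-\beta^l|\le2vl(3\beta)^{l-1}$ and $l\ge2$, so the first term is $O_l(v^2)$. By (a), the other two terms integrate to at most
$$2-\Pr[|\xi_1|\le1-3v]\le1+3v(6v)^l\le1+18v^2 .$$
The total is $1+O_l(v^2)$, as required.

(c) Put $\psi(s)=-\rho'(s)/\rho(s)=2ls/(1-s^2)$ on $(-1,1)$. For $q\le l$, we have $\mathbb E|\psi(\xi_1)|^q\le2c_l(2l)^q$, so $\|\psi(\xi_1)\|_{L_q}\le4l^2$.

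The density $\rho$ is $C^1$ and compactly supported. Hence $\bar h$ is $C^1$, and for every unit vector $w\in\mathbb R^n$,
$$\langle w,\nabla\bar h(u)\rangle=\mathbb E\Big[h(u+\xi^1,\dots,u+\xi^R)\sum_{r,i}w_i\psi(\xi_i^r)\Big].$$
The variables $\psi(\xi_i^r)$ are independent and symmetric. By Khintchine's inequality and the triangle inequality in $L_{q/2}$, the sum has $L_q$ norm at most $4l^2\sqrt{qR}$. Hölder's inequality and $0\le h\le1$ finish the proof. □

## 5. DISCUSSION

The lower bounds use Definition 1.1 only on integer points and only through two one-sided conditions. Pairs that differ by at most $2$ in every coordinate must stay close, and pairs that differ by at least $K-3$ in some coordinate must be separated. So a map designed for one distance threshold, with this gap, obeys the same bounds.

The target $\ell_\infty^m$ enters through the certificate $W$, which takes only $O(m)$ values. For this reason our proof gives no bound on the bit length of arbitrary sketches, and it does not cover arbitrary $m$-dimensional normed targets.

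Two ranges of the distortion remain unresolved here. For $D<D_0$ the lower bounds hold, but we do not claim that they are tight. For $k=\infty$ and $D=(\log n)^{1\pm o(1)}$, the two cases of Theorem 1.3 determine the dimension only up to a factor $(\log n)^{o(1)}$.
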